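\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bZtil}{\widetilde{\mathbf{Z}}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Quantile}{\mathrm{Quantile}}
\newcommand{\Mask}{\mathrm{M}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\textbf{Counting Unstable Pairs: A Short Proof of Coverage\\[4pt]
for the Leave-a-Window-Out Method}}

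\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The leave-a-window-out (LWO) method of Jiang, Barber, Pananjady and Xie adapts the jackknife to time series. Its validity rests on two coverage theorems. Their proofs pass through auxiliary circular scores, perturbation bounds for empirical quantiles and, for the second theorem, an analysis of the method on randomly masked data.

We derive both theorems from one elementary count. We run LWO on $n$ coupled copies of the time series and sort the copies on which it fails; many failures then force quadratically many violations of stability. Under the original hypotheses, the argument also gives stronger conclusions. In the first theorem, the loss due to dependence becomes linear in the cyclic embedding coefficient, and the loss due to instability has the optimal constant. In the second, the embedding coefficient disappears.
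\end{abstract}

\section{Introduction}\label{sec:intro}

Leave-one-out prediction sets use every observation for both fitting and calibration, which matters when data is scarce. In a time series, however, a held-out point has neighbors on both sides while the test point has only a past, and the jackknife can undercover badly. \citet{jiang2026leave} repair this by also withholding the $\tau$ observations that follow each held-out point. They call the result the leave-a-window-out (LWO) method.

Their main results are two coverage bounds, whose notation we recall in Sections~\ref{sec:setting} and~\ref{sec:theory}. For a series $\bZ$ with $n$ training points and a symmetric algorithm that is stable with parameters $(\nu,t)$, their Theorem~1 states that
\begin{equation}\label{eq:old1}
\PP\big(Y_{n+1}\in C^{t}_\alpha\big)\ge 1-\alpha-\rho_\tau(\bZ)-\frac{\tau+1}{n}-2\sqrt{\nu+\rho_\tau(\bZ)},
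\end{equation}
where $\rho_\tau$ is the cyclic embedding coefficient. Under a stability assumption involving two blocks, their Theorem~2 states that
\begin{equation}\label{eq:old2}
\begin{aligned}
\PP\big(Y_{n+1}\in C^{3t}_\alpha\big)\ge 1-\alpha
&-3\sqrt{\nu+\frac{2\tau+2}{n}+\rho_\tau(\Mask_{K_0,\tau}(\bZ))}\\
&-2\sqrt{\nu+\frac{\tau}{n}+\frac{n+\tau+1}{n}\,\overline\Psi_\tau(\bZ)},
\end{aligned}
\end{equation}
where $\Mask_{K_0,\tau}(\bZ)$ is a randomly masked series and $\overline\Psi_\tau$ is the average switch coefficient. The second bound is deduced from the first, and reaches general mixing processes only after a further embedding construction. Can both bounds be obtained directly, from a single short argument? We show that they can.

\subsection{A motivating calculation}

Here is an informal version of the argument for exchangeable data and the ordinary jackknife. Let each observation take a turn as the test point, and suppose $m$ of them are not covered. Sort these by decreasing test score. The $r$-th has $r-1$ predecessors whose test scores are at least its own. Yet on its turn, at most $\alpha n$ calibration scores are that large. So at least $r-1-\alpha n$ predecessors saw their score drop when this one point was removed from their training set.

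Summing over $r$ exhibits about $(m-\alpha n)^2/2$ violations of stability. Only about $n^2\nu$ are allowed on average, so the miscoverage is at most about $\alpha+\sqrt{2\nu}$. In a time series, the observations cannot simply take turns. We therefore give each time point its own copy of the series, in which it is the test point.

\subsection{Related work}

Two lines of work bear directly on our proof.

\paragraph{Coverage under temporal dependence.}
The only earlier proofs of \eqref{eq:old1} and~\eqref{eq:old2} that we know are those of \citet{jiang2026leave}. For~\eqref{eq:old1}, they apply the conformal rank inequality to circular scores, pass to the LWO scores through two quantile comparison lemmas at an adjusted level, and change measure twice. For~\eqref{eq:old2}, they apply~\eqref{eq:old1} to masked data, introduce a second notion of stability together with a transfer lemma, and compare quantiles again. To treat mixing processes, they then construct a cyclic embedding of the masked series.

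Our proof needs no quantile comparison, no adjusted level, no run of LWO on masked data, and no embedding of masked data. It keeps two of their ideas: placing time on a circle of length $n+\tau+1$, and moving a stability event from a calibration point to the test point by rotation, at the price of a switch coefficient. Switch coefficients, and their bound under mixing, are due to \citet{barber2025predictive}.

\paragraph{Counting and coupling arguments.}
For exchangeable data, \citet{barber2021predictive} analyze the jackknife+ by counting ``strange'' points in a tournament built from leave-two-out residuals; see also \citet{gasparin2026jackknife}. That count uses no stability and yields coverage $1-2\alpha$. Their result for the jackknife under stability has a separate proof and loses $2\sqrt\nu$. Our count is modeled on the tournament argument, but orders the points by test score and charges each discrepancy to stability. It is also a discrete relative of the familiar bound on Kolmogorov distance by the square root of Wasserstein distance \citep{ross2011fundamentals}. Drawing many copies of a dataset from one common reference is reminiscent of the parallel method of \citet{besag1989generalized}.

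\section{General setting and the LWO method}\label{sec:setting}

\subsection{The prediction set}

Let $\bZ=(Z_1,\dots,Z_{n+1})$ be a random sequence of covariate-response pairs $Z_i=(X_i,Y_i)\in\mathcal Z$, of which the last is the test point. Lagged observations may be included in $X_i$, so predictors with memory are allowed. We write $[n]=\{1,\dots,n\}$ and $\bZ_{a:b}=(Z_a,\dots,Z_b)$, which is empty if $a>b$. We take $\mathcal Z$ to be a standard Borel space; Appendix~\ref{app:borel} shows that this loses no generality.

Throughout, $\Alg$ is a \emph{symmetric} training algorithm, and $\score(y,\widehat y)$ is a real-valued score function. Fix $\alpha\in(0,1)$ and an integer $0\le\tau<n$. The LWO calibration scores are
\[
s_j=\score\Big(Y_j,\ \Alg\big[Z_i: i\in[n]\setminus\{j,\dots,j+\tau\}\big](X_j)\Big),\qquad j\in[n].
\]
The prediction set with inflation $u\ge0$ is
\[
C^u_\alpha=\Big\{y:\ \score\big(y,\Alg[\bZ_{1:n}](X_{n+1})\big)\le\Quantile_{1-\alpha}(s_1,\dots,s_n)+u\Big\},
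\]
where the quantile is the $\lceil(1-\alpha)n\rceil$-th smallest score. We abbreviate
\[
N=n+\tau+1,\qquad \eps=\frac{\tau+1}{n}.
\]

\subsection{Overview of results}

\begin{enumerate}
\item Proposition~\ref{prop:count} bounds the miscoverage of LWO in terms of the expected number of unstable pairs among coupled copies of $\bZ$. It assumes nothing about stability or dependence.
\item Coupling the copies to a cyclically exchangeable sequence gives Theorem~\ref{thm:cyc}, which implies~\eqref{eq:old1}.
\item Coupling them to $\bZ$ itself gives Theorem~\ref{thm:switch}, which implies~\eqref{eq:old2} as well as the guarantee for mixing processes.
\end{enumerate}
The statements are in Section~\ref{sec:theory} and the proofs in Section~\ref{sec:proofs}. No result of \citet{jiang2026leave} is used.

\section{Theoretical results}\label{sec:theory}

\subsection{Preliminary setup}

\subsubsection{Stability assumptions}

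The following definition and assumptions are those of \citet{jiang2026leave}. The masking map $\Mask_{k,\ell}$ replaces each entry of a sequence whose index lies in $\{k+1,\dots,k+\ell\}$ by a dummy point $\star$. Training skips dummy points. A score is zero if it is evaluated at a dummy point or its predictor was trained on no data.

\begin{definition}[Out-of-sample stability]\label{def:stab}
We call $(\score,\Alg)$ \emph{$(\nu,t,\ell)$-stable} for a random sequence $\bZ'=(X'_i,Y'_i)_{i=1}^{n+1}$ if, for an independent $K\sim\mathsf{Unif}(\{1-\ell,\dots,n-\ell\})$,
\[
\PP\Big(\big|\score\big(Y'_{n+1},\Alg[\Mask_{K,\ell}(\bZ'_{1:n})](X'_{n+1})\big)-\score\big(Y'_{n+1},\Alg[\bZ'_{1:n}](X'_{n+1})\big)\big|>t\Big)\le\nu .
\]
\end{definition}

\begin{assumption}[Hypothesis of~\eqref{eq:old1}]\label{ass:A}
The pair $(\score,\Alg)$ is $(\nu,t,\tau+1)$-stable for $\bZ$.
\end{assumption}

\begin{assumption}[Hypothesis of~\eqref{eq:old2}]\label{ass:B}
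With $K_0\sim\mathsf{Unif}(\{-\tau,\dots,n\})$ independent of $\bZ$, the pair $(\score,\Alg)$ is $(\nu,t,\tau)$-stable for $\bZ$, is $(\nu,t,\tau+1)$-stable for $\Mask_{K_0,\tau}(\bZ)$, and is $(\nu,t,\tau)$-stable for $\Mask_{K_0,\tau+1}(\bZ)$.
\end{assumption}

\subsubsection{Copies of the series on a circle}

We regard time indices as \emph{sites} on the circle $\mathbb Z/N\mathbb Z$. The gap and the window at site $k$ are
\[
G_k=\{k+1,\dots,k+\tau\},\qquad W_k=\{k\}\cup G_k .
\]
The series $\bZ$ occupies every site except those in the gap $H:=G_{n+1}$.

\begin{definition}[Copies and their scores]\label{def:copy}
A \emph{$k$-copy} of $\bZ$ is a random family $\bZ^k=(Z^k_i)_{i\notin G_k}$ such that $(Z^k_{k-n},\dots,Z^k_k)$ has the same law as $\bZ$. For a site $j\notin G_k$ and a set of sites $A$ with $G_k\subseteq W_j\cup A$, let
\[
S^k_j(A)=\score\Big(Y^k_j,\ \Alg\big[Z^k_i: i\notin W_j\cup A\big](X^k_j)\Big).
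\]
\end{definition}

In words, $\bZ^k$ is the series rotated so that its test point sits at $k$. The symmetry of $\Alg$ lets us specify a training set by its sites alone. When LWO is run on $\bZ^k$,
\begin{equation}\label{eq:run}
\text{the test score is } S^k_k(\emptyset),\quad\text{and the $n$ calibration scores are } S^k_j(W_k),\ j\notin W_k .
\end{equation}
Let $\Pairs=\{(j,k)\in[n]^2: j\notin W_k\}$. For $(j,k)\in\Pairs$, site $j$ is the test point of $\bZ^j$ and a calibration point of $\bZ^k$. The next result says that coverage follows once these two scores are usually close.

\begin{proposition}[Counting unstable pairs]\label{prop:count}
For each $k\in[n]$, let $\bZ^k$ be a $k$-copy of $\bZ$ and let $E_k$ be an event, all on one probability space. Fix $u\ge0$. Call a pair $(j,k)\in\Pairs$ \emph{unstable} if $E_j$ and $E_k$ occur and
\[
S^j_j(\emptyset)>S^k_j(W_k)+u,
\]
and let $B$ be the number of unstable pairs. Then
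\[
\PP\big(Y_{n+1}\notin C^u_\alpha\big)\le\alpha+\eps+\frac1n\sum_{k=1}^n\PP(E_k^c)+\frac{\sqrt{2\,\EE B}}{n}.
\]
\end{proposition}

The proof is in Section~\ref{sec:pf-count}. In both applications, $E_k$ is the event that $\bZ^k$ agrees with a reference sequence.

\subsection{Guarantee when $\bZ$ is approximately cyclically embeddable}

A random sequence $\bZtil\in(\mathcal Z\cup\{\star\})^N$ is \emph{cyclically exchangeable} if rotating the circle preserves its law. The \emph{cyclic embedding coefficient} $\rho_\tau(\bZ)$ is the infimum of $\dtv(\bZ,\bZtil_{1:(n+1)})$ over all such sequences.

\begin{theorem}\label{thm:cyc}
Under Assumption~\ref{ass:A},
\[
\PP\big(Y_{n+1}\in C^t_\alpha\big)\ge1-\alpha-\rho_\tau(\bZ)-\frac{\tau+1}{n}-\sqrt{2\nu}.
\]
\end{theorem}

The proof is in Section~\ref{sec:pf-cyc}. Since $\sqrt{2\nu}\le2\sqrt{\nu+\rho_\tau(\bZ)}$, the theorem implies~\eqref{eq:old1}. The constant $\sqrt2$ cannot be lowered, even for exchangeable data (Appendix~\ref{app:sharp}).

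\subsection{Guarantees when $\bZ$ has small switch coefficients}

For $k\in\{-\tau,\dots,n\}$, the \emph{switch coefficient}, in the form used by \citet{jiang2026leave}, is
\[
\Psi_{k,\tau}(\bZ)=\dtv\Big(\big(\bZ_{1:k},\,\bZ_{(k+\tau+1):(n+1)}\big),\ \big(\bZ_{(n+2-k):(n+1)},\,\bZ_{1:(n+1-k-\tau)}\big)\Big),
\]
with the subscripts read as ordinary integers. The average of these $N$ numbers is $\overline\Psi_\tau(\bZ)$. We need only
\begin{equation}\label{eq:psi}
\psi:=\frac1n\sum_{k=1}^n\Psi_{k,\tau}(\bZ)\ \le\ \frac{n+\tau+1}{n}\,\overline\Psi_\tau(\bZ).
\end{equation}

\begin{theorem}\label{thm:switch}
Under Assumption~\ref{ass:B},
\begin{equation}\label{eq:new2}
\PP\big(Y_{n+1}\in C^{3t}_\alpha\big)\ge1-\alpha-\eps-\psi-\sqrt{2\psi+6(1+\eps)\nu}.
\end{equation}
Consequently,
\begin{equation}\label{eq:new2b}
\PP\big(Y_{n+1}\in C^{3t}_\alpha\big)\ge1-\alpha-3\sqrt{\nu+\frac{\tau+1}{n}}-2\sqrt\psi .
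\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:pf-switch}, and does not use Theorem~\ref{thm:cyc}. By~\eqref{eq:psi}, the bound~\eqref{eq:new2b} implies~\eqref{eq:old2} term by term.

Because no embedding coefficient appears, the theorem applies to mixing processes at once. Let $\beta(\tau)$ be the largest, over $1\le k\le n-\tau$, of the total variation distance between the law of $(\bZ_{1:k},\bZ_{(k+\tau+1):(n+1)})$ and the product of the laws of its two blocks.

\begin{corollary}\label{cor:mixing}
If $\bZ$ is stationary and Assumption~\ref{ass:B} holds, then \eqref{eq:new2} and~\eqref{eq:new2b} hold with $2\beta(\tau)$ in place of $\psi$.
\end{corollary}

Indeed, as observed by \citet{barber2025predictive}, stationarity puts the two laws compared in $\Psi_{k,\tau}(\bZ)$ within $\beta(\tau)$ of the same product law when $1\le k\le n-\tau$, and makes them equal when $k>n-\tau$. Thus $\psi\le2\beta(\tau)$. This recovers Corollary~2 of \citet{jiang2026leave}, in which the loss of coverage is $5\sqrt{\nu+2\eps+2\beta(\tau)}$.

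\section{Proofs of main results}\label{sec:proofs}

We first record a standard fact about coupling, and rewrite the assumptions on the circle.

\paragraph{Coupling.}
Suppose we are given a random element $V$ and a law for a pair $(V',V'')$, with values in standard Borel spaces and with $V,V'$ in the same space. After enlarging the probability space, we can construct $(V',V'')$ with that law so that $\PP(V'\ne V)=\dtv(V,V')$. To do so, draw $V'$ given $V$ from a maximal coupling \citep[Chapter~I]{lindvall1992lectures}, and then draw $V''$ given $V'$. We will do this once for each $k\in[n]$. The dependence among the resulting copies plays no role.

\paragraph{The assumptions on the circle.}
For sets of sites $A$ and $A'$, define
\[
T(A)=\score\big(Y_{n+1},\Alg[Z_i:i\in[n]\setminus A](X_{n+1})\big),\qquad
\delta(A,A')=\PP\big(|T(A)-T(A')|>t\big).
\]
Let $I=\{1-\tau,\dots,n-\tau\}$. These are exactly the $n$ sites $a$ with $n+1\notin W_a$. For $a\in I$, the maps $\Mask_{a,\tau}$ and $\Mask_{a-1,\tau+1}$ mask the data in $G_a$ and in $W_a$ respectively, and spare the test point. Hence Assumption~\ref{ass:A} reads
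\begin{equation}\label{eq:A}
\sum_{b\in I}\delta(\emptyset,W_b)\le n\nu,
\end{equation}
and the three parts of Assumption~\ref{ass:B} give, in order,
\begin{equation}\label{eq:B}
\sum_{a\in I}\delta(\emptyset,G_a)\le n\nu,\quad
\sum_{a,b\in I}\delta(G_a,G_a\cup W_b)\le nN\nu,\quad
\sum_{a,b\in I}\delta(W_b,G_a\cup W_b)\le nN\nu .
\end{equation}
In the last two sums we kept only the values $K_0=a$ and $K_0=b-1$ respectively, each of which has probability $1/N$.

\paragraph{Rotation.}
Let $\sigma_j(i)=i+n+1-j$ be the rotation that carries site $j$ to site $n+1$. By Definition~\ref{def:copy},
\begin{equation}\label{eq:rotate}
\PP\big(|S^j_j(A)-S^j_j(A')|>t\big)=\delta(\sigma_jA,\sigma_jA').
\end{equation}
To a pair $(j,k)\in\Pairs$ we attach $a=\sigma_j(n+1)$ and $b=\sigma_j(k)$, so that $\sigma_jH=G_a$ and $\sigma_jW_k=W_b$. Since $j\notin W_{n+1}\cup W_k$, both $a$ and $b$ lie in $I$. Moreover $a$ determines $j$, and then $b$ determines $k$. Therefore
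\begin{equation}\label{eq:inject}
(j,k)\mapsto(a,b)\ \text{ is an injection from $\Pairs$ into $I\times I$.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:count}}\label{sec:pf-count}

Let $U$ be the set of $k\in[n]$ such that $E_k$ occurs and LWO with inflation $u$, run on $\bZ^k$, fails to cover. Every copy has the law of $\bZ$, so
\begin{equation}\label{eq:EU}
\EE|U|\ge n\,\PP\big(Y_{n+1}\notin C^u_\alpha\big)-\sum_{k=1}^n\PP(E_k^c).
\end{equation}
If $k\in U$, then by~\eqref{eq:run} at least $\lceil(1-\alpha)n\rceil=n-\lfloor\alpha n\rfloor$ sites $j$ satisfy
\begin{equation}\label{eq:beats}
j\notin W_k\quad\text{and}\quad S^k_k(\emptyset)>S^k_j(W_k)+u .
\end{equation}
So~\eqref{eq:beats} fails for at most $d:=\lfloor\alpha n\rfloor+\tau$ of the $n+\tau$ sites $j\ne k$.

List $U$ by decreasing test score $S^k_k(\emptyset)$, breaking ties arbitrarily. If $k$ is $r$-th on the list, then at least $r-1-d$ of its predecessors $j$ satisfy~\eqref{eq:beats}. Each of these also satisfies $S^j_j(\emptyset)\ge S^k_k(\emptyset)$, so the pair $(j,k)$ is unstable. Hence
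\[
B\ge\sum_{r=1}^{|U|}(r-1-d)_+\ge\frac12\big(|U|-1-d\big)_+^2,
\]
which gives $|U|\le\alpha n+\tau+1+\sqrt{2B}$. Take expectations, use $\EE\sqrt{B}\le\sqrt{\EE B}$, and combine with~\eqref{eq:EU}. \qed

\subsection{Proof of Theorem~\ref{thm:cyc}}\label{sec:pf-cyc}

Fix a cyclically exchangeable $\bZtil$ and put $\rho=\dtv(\bZ,\bZtil_{1:(n+1)})$. Every arc $(\widetilde Z_{k-n},\dots,\widetilde Z_k)$ has the law of $\bZtil_{1:(n+1)}$. So for each $k\in[n]$, we can construct a $k$-copy $\bZ^k$ that agrees with $\bZtil$ outside $G_k$ on an event $E_k$ of probability $1-\rho$. We apply Proposition~\ref{prop:count} with $u=t$.

Let $(j,k)\in\Pairs$. On $E_j\cap E_k$, the copies $\bZ^j$ and $\bZ^k$ agree outside $G_j\cup G_k$, and so $S^k_j(W_k)=S^j_j(W_k)$. The pair can thus be unstable only if $|S^j_j(\emptyset)-S^j_j(W_k)|>t$. By~\eqref{eq:rotate}, this has probability $\delta(\emptyset,W_b)$. Summing with~\eqref{eq:inject} and~\eqref{eq:A} gives $\EE B\le n^2\nu$, and therefore
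\[
\PP\big(Y_{n+1}\notin C^t_\alpha\big)\le\alpha+\eps+\rho+\sqrt{2\nu}.
\]
Now take the infimum over $\bZtil$. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}\label{sec:pf-switch}

\paragraph{Step 1: Coupling the copies to $\bZ$.}
For $k\in[n]$, the sites outside $H\cup G_k$ are $1,\dots,k$ and, if $k\le n-\tau$, also $k+\tau+1,\dots,n+1$. A $k$-copy places its last $k$ entries on the first arc and its initial entries on the second. Thus $\Psi_{k,\tau}(\bZ)$ is exactly the total variation distance between $\bZ$ and a $k$-copy, both restricted to these sites. We can therefore construct a $k$-copy $\bZ^k$ that agrees with $\bZ$ outside $H\cup G_k$ on an event $E_k$ of probability $1-\Psi_{k,\tau}(\bZ)$. Then $\frac1n\sum_k\PP(E_k^c)=\psi$.

For $(j,k)\in\Pairs$ we have $\sigma_k(j)\in[n]$, and the same identification, after rotating by $\sigma_k$, gives
\begin{equation}\label{eq:overlap}
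\dtv\Big((Z^k_i)_{i\notin G_j\cup G_k},\ (Z^j_i)_{i\notin G_j\cup G_k}\Big)=\Psi_{\sigma_k(j),\tau}(\bZ).
\end{equation}

\paragraph{Step 2: Counting unstable pairs.}
Take $u=3t$ and let $(j,k)\in\Pairs$. On $E_j\cap E_k$, the copies $\bZ^j$ and $\bZ^k$ agree outside $H\cup G_j\cup G_k$, and so $S^j_j(H\cup W_k)=S^k_j(H\cup W_k)$. If the pair is unstable, then by the triangle inequality one of the following events occurs:
\[
\big|S^j_j(\emptyset)-S^j_j(H)\big|>t,\qquad
\big|S^j_j(H)-S^j_j(H\cup W_k)\big|>t,\qquad
\big|S^k_j(H\cup W_k)-S^k_j(W_k)\big|>t .
\]
The third event involves $\bZ^k$ only at sites outside $G_j\cup G_k$. By~\eqref{eq:overlap}, replacing its superscripts $k$ by $j$ changes its probability by at most $\Psi_{\sigma_k(j),\tau}(\bZ)$. Hence~\eqref{eq:rotate} yields
\[
\PP\big((j,k)\text{ is unstable}\big)\le\delta(\emptyset,G_a)+\delta(G_a,G_a\cup W_b)+\delta(W_b,G_a\cup W_b)+\Psi_{\sigma_k(j),\tau}(\bZ).
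\]
Sum over $\Pairs$. By~\eqref{eq:inject} and~\eqref{eq:B}, each of the first three terms contributes at most $nN\nu=n^2(1+\eps)\nu$. The last contributes at most $n\psi$ for each $k$. So $\EE B\le n^2\big(3(1+\eps)\nu+\psi\big)$, and Proposition~\ref{prop:count} gives~\eqref{eq:new2}.

\paragraph{Step 3: Simplifying the bound.}
The right side of~\eqref{eq:new2b} is negative unless $\psi\le1/4$ and $\eps\le1/6$. In that case,
\[
\eps+\psi+\sqrt{2\psi+6(1+\eps)\nu}
\le\big(\sqrt\eps+\sqrt{7\nu}\big)+\big(\tfrac12+\sqrt2\big)\sqrt\psi
\le\sqrt{8(\nu+\eps)}+2\sqrt\psi,
\]
where the last step uses the Cauchy--Schwarz inequality. This proves~\eqref{eq:new2b}. \qed

\section{Discussion}

Both coverage theorems for LWO follow from one count, and they differ only in the reference sequence to which the copies are coupled. This explains their different hypotheses. A cyclically exchangeable reference fills the whole circle, so two copies agree wherever both are defined, and one application of stability suffices. The reference $\bZ$ has a gap, on which two copies may disagree. Deleting that gap from one copy and restoring it in the other takes two further applications, which accounts for the three parts of Assumption~\ref{ass:B} and for the inflation $3t$.

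We leave two questions open. First, the only source of $\sqrt\psi$ in~\eqref{eq:new2} is the change of measure in Step~2, and we do not know whether it can be replaced by a linear term under Assumption~\ref{ass:B}. Second, we do not know whether the inflation $3t$ can be reduced under that assumption.

\appendix
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Ancillary results}

\subsection{General data spaces}\label{app:borel}

Let $\mathcal Z$ be any measurable space. Our statements and proofs involve $(\score,\Alg)$ only through the measurable real functions
\[
g_m\big((x,y),z_1,\dots,z_m\big)=\score\big(y,\Alg[z_1,\dots,z_m](x)\big),\qquad 0\le m\le n .
\]
A real function that is measurable for a product $\sigma$-field is measurable for the $\sigma$-field generated by countably many rectangles. Let $\phi:\mathcal Z\to\{0,1\}^{\mathbb N}$ list the indicators of the sides of all the rectangles needed for $g_0,\dots,g_n$. By the Doob--Dynkin lemma, each $g_m$ is a Borel function of the images of its arguments under $\phi$. Averaging over permutations makes that function symmetric in its last $m$ arguments.

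Replacing $Z_i$ by $\phi(Z_i)$ then leaves every score unchanged. With $\phi(\star)=\star$, the data processing inequality shows that it does not increase $\rho_\tau$ or any $\Psi_{k,\tau}$. Since $\{0,1\}^{\mathbb N}$ is standard Borel, both theorems hold on $\mathcal Z$.

\subsection{The constant in Theorem~\ref{thm:cyc} is optimal}\label{app:sharp}

Take $\tau=t=0$ and the absolute residual score. Let $(X_1,\dots,X_{n+1})$ be a uniformly random permutation of $[n+1]$, and let every $Y_i=0$. The data is exchangeable, so $\rho_0(\bZ)=0$. Put $q=\lceil(1-\alpha)n\rceil$, choose $m\in[q+1]$, and let $D=\{q+2-m,\dots,q+1\}$. At covariate $x$, the algorithm predicts $0$ if $x\in D$ and some smaller element of $D$ is missing from the training covariates. Otherwise it predicts $x$.

If $X_{n+1}=k$, the test score is $k$. Deleting the training point with covariate $j$ changes this score exactly when $j<k$ and $j,k\in D$. So Assumption~\ref{ass:A} holds with
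\[
\nu=\frac{m(m-1)}{2n(n+1)}\le\frac12\Big(\frac{m}{n+1}\Big)^2 .
\]
Now suppose $k\ge q+2-m$. The training point with covariate $j\in[q+1]\setminus\{k\}$ has calibration score $j$ if $j<k$, and $0$ if $j>k$. At least $q$ calibration scores are therefore below $k$, and the test point is not covered. Hence
\[
\PP\big(Y_{n+1}\notin C^0_\alpha\big)\ge\frac{\lfloor\alpha n\rfloor+m}{n+1}\ge\alpha+\sqrt{2\nu}-\frac{2}{n+1}.
\]
Letting $n\to\infty$ with $m/n\to c\in(0,1-\alpha)$ shows that $\sqrt{2\nu}$ cannot be replaced by $C\sqrt\nu$ for any $C<\sqrt2$.

\end{document}
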